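\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}[theorem]{Result}

\title{Time-efficient prediction and improper learning\\ of local quantum Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what can be done in polynomial time with copies of the Gibbs state of an unknown $n$-qubit $k$-local Hamiltonian with bounded coefficients, for constant $k$. We assume nothing about the interaction graph or about mixing, and our running times are polynomial in the inverse temperature $\beta\ge1$.

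\textbf{Predicting measurements.} We estimate to accuracy $\eps$ any $M$ bounded, efficiently measurable observables that are chosen non-adaptively and revealed one at a time. The algorithm uses $\poly(n,1/\eps)\,\widetilde O(\beta)+O(\log M/\eps^2)$ copies, a quantum memory and joint measurements. It spends time $\poly(n,\beta,1/\eps,\log M)$ per answer. To our knowledge, such a guarantee was previously available at all temperatures only for a known Hamiltonian. If the whole list is given in advance, single-copy measurements suffice, with $\beta^2$ in place of $\beta$.

\textbf{Improper learning.} In polynomial time we find a $2k$-local Hamiltonian with hidden qubits whose Gibbs state reproduces the unknown state in trace norm. This answers the improper version of a question of Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e.

\textbf{Lower bounds.} Suppose that each observable is a black box available only during its own round, which is all that our predictor needs. Then time-efficient predictors for general states need $\Omega(\sqrt M)$ copies, for $M\le 2^{n/10}$. For Gibbs states with $k\geq5$, our exponent of $\beta$ is optimal among time-efficient predictors if quantum-secure pseudorandom functions exist.
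\end{abstract}

\section{Introduction}

The usual way to understand a thermal state is to learn its Hamiltonian \cite{AAKS21,HKT22,BLMT24,Ber26}. In the worst case this takes a number of copies exponential in the inverse temperature $\beta$ \cite{HKT22}. Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCE25} observed that the state itself is much cheaper: every $k$-local Gibbs state can be learned in trace norm from $\widetilde O(n^{2k}\beta^2/\eps^4)$ copies. Their algorithm searches an exponentially large net, and they asked for one that is also time-efficient in all parameters. The question is repeated in \cite{BCE26}.

The purpose of a trace-norm guarantee is to predict every measurement, and two computational obstacles lie between the copies and a prediction. The first is to fit a Hamiltonian to the data. The second is to extract predictions from that Hamiltonian, which for $\beta=\poly(n)$ is QMA-hard even for the energy \cite{KKR06}. Thus even an efficient version of the net search would not give efficient predictions.

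In this work we go around both obstacles. We write down, directly from local measurements, a Hamiltonian on many replicas of the system that models the unknown state. We then show that further copies of the state are a good enough substitute for the Gibbs state of this model. This allows us to measure them indefinitely without wearing them out.

\subsection{Results and Technical Overview}

Throughout, $k$ is a constant and $\rho\propto e^{-\beta H}$. Here $H$ is an unknown $k$-local Hamiltonian on $n$ qubits with Pauli coefficients in $[-1,1]$, and $\beta\geq1$ is known. In this overview the success probability is a large constant, and
\[
N_*=\widetilde O\big(\min\{n^{2k}\beta^2,\;n^{4k}\beta\}/\eps^4\big).
\]
The first term is the sample complexity of \cite{BCE25}. The second is smaller at low temperature.

\subsubsection{Learning with hidden qubits}

Our first result constructs the model (see Theorem~\ref{thm:learn}).

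\begin{result}\label{res:learn}
From $N_*$ single copies of $\rho$, in time $\poly(n,\beta,1/\eps)$, one can find a $2k$-local Hamiltonian $K$ on $\poly(n,\beta,1/\eps)$ qubits, with polynomially bounded coefficients, such that the marginal of $e^{-K}/\Tr[e^{-K}]$ on the first $n$ qubits is $\eps$-close to $\rho$ in trace norm.
\end{result}

The hypothesis is improper, since it has hidden qubits and twice the locality. As in \cite{BCE25}, we do not claim that it can be prepared efficiently.

In its simplest form, $K$ acts on $N$ replicas of the system and equals
\[
K=\lambda\sum_{|P|\le k}(\overline P-q_P)^2,
\]
where $\overline P$ is the average of the Pauli string $P$ over the replicas and $q_P$ is an estimate of $\Tr[\rho P]$. A parabola lies above its tangents. Hence, up to a small error and an additive constant, $K$ dominates the sum of $\beta H$ over the replicas, whatever $H$ is. It follows that any state whose free energy under $K$ is not much larger than that of $\rho^{\otimes N}$ has average marginal close to $\rho$. To make the cost linear in $\beta$, we first whiten the Pauli strings with respect to their covariance in $\rho$.

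Restraining replica averages is a known way to realize maximum-entropy distributions in classical molecular simulation \cite{PC12,RW13}. Related subspaces describe microcanonical ensembles of non-commuting charges \cite{YFOW16}. Our whitening step follows the recursive preconditioning of \cite{KLSU19}.

\subsubsection{Predicting a stream of measurements}

Our main result turns the model into predictions (see Theorem~\ref{thm:predict}).

\begin{result}\label{res:predict}
Let $A_1,A_2,\dots$ be efficiently measurable observables of norm at most $1$, fixed in advance but revealed one at a time. An algorithm with quantum memory and joint measurements can answer them from $N_*+O(\log M/\eps^2)$ copies of $\rho$, so that any $M$ prescribed answers are all within $\eps$ of $\Tr[\rho A_j]$ with high probability. The $j$-th answer takes time $\poly(n,\beta,1/\eps,\log M,\log j)$.
\end{result}

The observables may be global and need not commute. The stream may be infinite: with $M=1$, a fixed supply of $N_*$ copies makes each answer accurate with high probability, however many came before it.

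The closest earlier result is due to Chen and Gily\'en \cite{CG26}. They obtain $O(\log M/\eps^2)$ copies when the algorithm can evolve under $H$, using measurements that fix the Gibbs state on average; see also \cite{JLL26,CJLY26}, and \cite{FGH10} for ground states. Result~\ref{res:predict} removes all access to $H$, at an additive cost independent of $M$.

For general states the problem is shadow tomography \cite{Aar18}. The online algorithms with polylogarithmically many copies \cite{BO21,COPW26} are not known to be time-efficient, and neither are the dimension-free algorithms of \cite{JHL26,GPS26}. Sinha's efficient algorithm \cite{Sin25} uses $\widetilde O(\sqrt M/\eps^2)$ copies. A recent algorithm \cite{OM26} runs in time polynomial in $M$ with polylogarithmically many copies, but takes the whole list in advance. For a short list known in advance it uses fewer copies than we do. Result~\ref{res:lower} shows that no such bound holds for black-box streams.

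To prove Result~\ref{res:predict}, we apply the measurements of \cite{CG26}, built for the known Hamiltonian $K$, to the state $\rho^{\otimes N}$. This state may be almost orthogonal to the Gibbs state of $K$. We show, however, that a small perturbation of it is bounded by a suitable multiple of $e^{-K}$ in the operator order. Such a bound survives any number of channels that fix $e^{-K}$. It also keeps the free energy low after conditioning on any event that is not exponentially unlikely. So the replicas continue to look like $\rho$ on average.

\subsubsection{Predicting without quantum memory}

For a list known in advance we can avoid joint measurements (see Theorem~\ref{thm:single}).

\begin{result}\label{res:single}
Given $M$ efficiently measurable observables of norm at most $1$, one can estimate all of them to accuracy $\eps$ from $O(n^{2k}\beta^2/\eps^4+\log M/\eps^2)$ adaptively measured single copies of $\rho$, in time $M\cdot\poly(n,\beta,1/\eps,\log M)$.
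\end{result}

For general states, single-copy algorithms need $\widetilde\Omega(\min\{M,2^n\})$ copies \cite{CCHL21}. Our algorithm guesses a Hamiltonian $G$ and uses the measurements of \cite{CG26} for that guess. If they disturb $\rho$, then the drift of the local expectation values is positively correlated with $\beta H-G$, and we move the guess along the drift. Online gradient descent \cite{Zin03} then produces guesses that are harmless on average, although they may be far from $\beta H$. The update resembles contrastive divergence \cite{Hin02}. The inequality behind it is a finite-time relative of the identity used in Bergamaschi's stationarity test \cite{Ber26}.

\subsubsection{Lower bounds}

The algorithm of Result~\ref{res:predict} uses $A_j$ only as a black box, and only during round $j$. We call such an algorithm a \emph{streaming predictor}. In this model neither the thermal promise nor the dependence on $\beta$ can be removed (see Theorems~\ref{thm:general} and~\ref{thm:beta}).

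\begin{result}\label{res:lower}
Consider streaming predictors whose individual answers are $1/5$-accurate with probability $0.95$.
\begin{enumerate}
\item For general states and $M\le2^{n/10}$ rounds, a predictor making at most $2^{n/10}$ calls per round needs $\Omega(\sqrt M)$ copies.
\item Assume that quantum-secure pseudorandom functions exist, and let $k\ge5$ and $a<1$. No polynomial-time predictor for $k$-local Gibbs states uses only $\poly(n,\log M)\,\beta^a$ copies.
\end{enumerate}
\end{result}

We encrypt each copy, so that the predictor can reach its content only through the current observable. With $N$ copies, an informative answer then destroys one of them with probability $\Omega(1/N)$. This is similar to the degradation of a quantum reference frame \cite{BRST06}. For the second part, we approximate a pseudorandom version of the hard state by a Gibbs state.

\subsection{Discussion and Outlook}

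For non-adaptive questions, polynomially many copies of an unknown local Gibbs state can be reused in the way classical samples are, and this can be done efficiently. We do not settle the proper version of the question of \cite{BCE25}, in which the output is a $k$-local Hamiltonian on the original qubits. Our results raise three further questions.
\begin{enumerate}
\item What are the optimal powers of $n$ and $1/\eps$ in Result~\ref{res:predict}?
\item Our lower bounds use that earlier observables are no longer accessible. Do they persist if the predictor may keep them?
\item For which thermal states can one efficiently answer observables that depend on earlier answers?
\end{enumerate}

\section{Preliminaries}

Logarithms are natural. We write $\norm{\cdot}_{\op}$, $\norm{\cdot}_{\tr}$ and $\norm{\cdot}_2$ for the operator, trace and unnormalized Frobenius norms, and $\norm{\cdot}$ for the Euclidean norm of a vector. We take $\eps,\delta\in(0,1/2)$. Implicit constants may depend on $k$.

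\subsection{Gibbs states and entropy}

Let $P_1,\dots,P_m$ be the non-identity Pauli strings of weight at most $k$, so that $3n\le m=O(n^k)$. For $\theta\in\mathbb R^m$ put
\[
P(\theta)=\sum_a\theta_aP_a,\qquad \gamma_\theta=e^{-P(\theta)}/\Tr[e^{-P(\theta)}].
\]
Note that $\norm{P(\theta)}_{\op}\le\sqrt m\norm\theta$. The Gibbs states of the introduction are the $\gamma_\theta$ with $\theta\in[-\beta,\beta]^m$. We denote entropy by $S$ and relative entropy by $D$, and we fix
\[
\eta=\frac{\eps^2}{10^4},\qquad N_*=\frac{\min\{m^2\beta^2,m^4\beta\}\log(m\beta/\delta)}{\eps^4}.
\]
Our algorithms work under a slightly weaker promise. A state $\rho$ is \emph{nearly thermal} if $D(\rho\|\gamma_\theta)\le\eta$ for some $\theta\in[-\beta,\beta]^m$. We then fix such a $\theta$ and write $\gamma=\gamma_\theta$. For example, the maximally mixed ground state of a Hamiltonian $H$ with gap $\Delta$ is nearly thermal once $2^ne^{-\beta\Delta}\le\eta$.

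On $N$ blocks of $n$ qubits, $\overline A$ denotes the average over the blocks of an $n$-qubit observable $A$. For a state $\tau$, we let $\overline\tau$ be the average of its $N$ one-block marginals, so $\Tr[\tau\overline A]=\Tr[\overline\tau A]$. The free energy under a Hamiltonian $K$ is $F_K(\tau)=\Tr[K\tau]-S(\tau)$.

\begin{fact}\label{fact:entropy}
The following hold for all states.
\begin{enumerate}
\item[(a)] $\norm{\sigma-\tau}_{\tr}^2\le2D(\sigma\|\tau)$, and $D$ does not increase under channels.
\item[(b)] $D(\tau\|\gamma^{\otimes N})\ge N D(\overline\tau\|\gamma)$.
\item[(c)] The state $e^{-K}/\Tr[e^{-K}]$ minimizes $F_K$. If $\tau\le e^{c}e^{-K}$, then $F_K(\tau)\le c$.
\end{enumerate}
\end{fact}

Part (a) is Pinsker's inequality and data processing. Part (b) follows from subadditivity and concavity of entropy. Part (c) follows from the Gibbs variational principle and operator monotonicity of the logarithm.

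\subsection{Access to the observables}

An observable $A$ with $\norm A_{\op}\le1$ is given by a block encoding, that is, a unitary $U$ on $\poly(n)$ qubits with $(\bra0\otimes I)U(\ket0\otimes I)=A$. A \emph{call} is a controlled application of $U$ or $U^\dagger$. Running time counts calls, two-qubit gates and classical operations, and the computer is noiseless.

A \emph{streaming predictor} first receives its copies of $\rho$. In round $j$ it may call the block encoding of $A_j$, and no other, and it must output an estimate of $\Tr[\rho A_j]$. The sequence $A_1,A_2,\dots$ may depend on $\rho$, but not on the predictor's randomness or answers. An algorithm uses \emph{single copies} if it keeps only classical information from one copy to the next.

\subsection{Useful subroutines}

The median-of-means estimator finds the mean of a variable of variance at most $v$ to accuracy $\xi\le\sqrt v$, with failure probability $\delta$, from $O(v\log(1/\delta)/\xi^2)$ samples. Measuring one copy of a state $\sigma$ in a random Pauli basis gives a \emph{snapshot}: a vector in $[-3^k,3^k]^m$ with mean $(\Tr[\sigma P_a])_a$ \cite{HKP20}.

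Controlled evolution for time $t$ under an explicit sum of Pauli strings can be simulated to error $\xi$ at a cost polynomial in the size of the sum, its largest coefficient, $|t|$ and $\log(1/\xi)$ \cite{GSLW19}. Phase estimation therefore measures $P(v)$ to any inverse-polynomial precision, with exponentially small failure probability, in polynomial time. The estimators in Lemma~\ref{lem:frame} are polynomially Lipschitz in the outcomes, so we treat those measurements as exact.

The next statement is \cite[Lemma 1]{CG26} at unit inverse temperature. Item (c) records the explicit operators constructed in the proof of that lemma.

\begin{theorem}[Chen and Gily\'en]\label{thm:CG}
Let $G$ be a Hamiltonian with a known bound $\norm G_{\op}\le C_{\op}$, and let $A$ be an observable with $\norm A_{\op}\le1$. There are a known number $w\in(0,1]$ with $1/w=O(\log^2(2+C_{\op}))$, and a measurement $\mathcal M(G,A)$ with outcomes $y\in\{-1,0,1\}$ and Kraus operators $E_y$, such that
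\begin{enumerate}
\item[(a)] $\sum_yE_ye^{-G}E_y^\dagger=e^{-G}$;
\item[(b)] $E_1^\dagger E_1+E_{-1}^\dagger E_{-1}\le2wI$;
\item[(c)] $E_1^\dagger E_1-E_{-1}^\dagger E_{-1}=w\int u(t)\,e^{itG}Ae^{-itG}\,dt$.
\end{enumerate}
Here $u$ is real, $\int u=1$ and $|u|\le2\varphi$, where $\varphi$ is a known centered Gaussian density of variance $\widetilde O(1)$. None of $w,u,\varphi$ depends on $A$. The measurement can be implemented to diamond-norm error $\xi$ with an amount of controlled evolution under $G$, and a number of calls to $A$, polylogarithmic in $(2+C_{\op})/\xi$. The remaining gates add a polynomial overhead.
\end{theorem}

\section{Learning Gibbs states with hidden qubits}

\subsection{Choosing and estimating the statistics}

Let $B\ge\sqrt m$ and put $\nu=\eta/(B\sqrt m)$. A \emph{frame of size $B$} consists of observables $Q_1,\dots,Q_m$ in the real span of the $P_a$, and real numbers $q_1,\dots,q_m$, such that
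\begin{enumerate}
\item[(F1)] $P(\theta)=\sum_a\theta'_aQ_a$ for some real vector $\theta'$ with $\norm{\theta'}\le B$;
\item[(F2)] $\norm{Q_a}_{\op}\le B$ and $\Var_\rho(Q_a)\le2$ for every $a$;
\item[(F3)] $|q_a-\Tr[\rho Q_a]|\le\nu$ for every $a$.
\end{enumerate}
The vector $\theta'$ is used only in the analysis.

\begin{lemma}\label{lem:frame}
Let $\rho$ be nearly thermal. From $O(N_*)$ single copies, in time $\poly(N_*)$, one can find with probability at least $1-\delta$ a frame whose size is known in advance and satisfies $\log(1/\delta)/\nu^2=O(N_*)$.
\end{lemma}

\begin{proof}
If $\beta\le m^2$, take $Q_a=P_a$ and $B=\beta\sqrt m$. Then (F1) and (F2) are immediate. Averaging $O(\log(m/\delta)/\nu^2)=O(N_*)$ snapshots gives (F3).

Now let $\beta>m^2$. Let $\Sigma$ be the real symmetric matrix with $v^{\mathsf T}\Sigma v=\Var_\rho(P(v))$, so that $0\le\Sigma\le mI$. Put $\zeta_i=m2^{-i}$ and $i_*=\lceil\log_2\beta\rceil$. For $0\le i\le i_*$ we construct matrices $V_i$ with
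\begin{equation}\label{eq:precond}
\tfrac12(\Sigma+\zeta_iI)\le V_i\le2(\Sigma+\zeta_iI).
\end{equation}
The matrix $V_0=mI$ qualifies. Given $V_{i-1}$, let $T=V_{i-1}^{-1/2}$ and $C=T\Sigma T$. By \eqref{eq:precond} for $i-1$,
\[
C\le2I,\qquad T^2\le I/\zeta_i,\qquad T(\Sigma+\zeta_iI)T\ge I/4 .
\]
Writing $e_a$ for the standard basis vectors, $4C_{ab}$ is the difference of the variances of $P(T(e_a+e_b))$ and $P(T(e_a-e_b))$. Each of these observables has variance at most $8$ and norm at most $2\cdot2^{i/2}$.

Measure one of them on two copies, with outcomes $X$ and $X'$. The variable $(X-X')^2/2$ is an unbiased estimate of the variance and lies in $[0,8\cdot2^i]$. Its own variance is therefore at most $64\cdot2^i$. So $O(2^im^4\log(m\beta/\delta))$ copies give a symmetric matrix $\widehat C$ within $1/(8m)$ of $C$ in every entry, except with probability $\delta/(2i_*)$. Then $\|\widehat C-C\|_{\op}\le1/8$, and $V_i=T^{-1}\widehat CT^{-1}+\zeta_iI$ satisfies \eqref{eq:precond}. All rounds together use $O(m^4\beta\log(m\beta/\delta))$ copies.

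Finally, let $T=V_{i_*}^{-1/2}$, $Q_a=P(Te_a)$, $\theta'=T^{-1}\theta$ and $B=2m\sqrt\beta$. Since $m/(2\beta)\le\zeta_{i_*}\le m/\beta$, we have $\Var_\rho(Q_a)\le2$ and $\norm{Q_a}_{\op}\le2\sqrt\beta$, which gives (F2).

The operator $-\log\gamma$ differs from $P(\theta)$ by a scalar. Its spectrum lies in $[0,3\beta m]$, and its mean in $\rho$ is $S(\rho)+D(\rho\|\gamma)\le n$. Hence $\theta^{\mathsf T}\Sigma\theta\le3\beta mn\le\beta m^2$, and
\[
\norm{\theta'}^2=\theta^{\mathsf T}V_{i_*}\theta\le2\beta m^2+2\frac m\beta\,\beta^2m=B^2 .
\]
This is (F1). For (F3), estimate each $\Tr[\rho Q_a]$ by median of means on separate copies. This takes $O(m\log(m/\delta)/\nu^2)=O(N_*)$ copies in total.
\end{proof}

\subsection{The replica Hamiltonian}

Given a frame and a number $N$ of blocks, define
\begin{equation}\label{eq:K}
K=\frac{NB^2}{\eta}\sum_{a=1}^mX_a^2,\qquad X_a=\overline{Q_a}-q_aI .
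\end{equation}
This is an explicit sum of $O(N^2m^2)$ Pauli strings of weight at most $2k$, with coefficients polynomial in $N,m,B$ and $1/\eta$.

\begin{lemma}\label{lem:free}
Let $c\ge0$ and let $\tau$ be a state on $N$ blocks with $F_K(\tau)\le N(c\eta-S(\rho))$. Then
\[
\norm{\overline\tau-\rho}_{\tr}\le\big(\sqrt{2c+6}+\sqrt2\big)\sqrt\eta .
\]
\end{lemma}

\begin{proof}
For each $a$, completing the square gives the operator inequality
\[
\theta_a'X_a\le\frac{B^2}\eta X_a^2+\frac{\eta\,(\theta_a')^2}{4B^2}I .
\]
By (F1), (F3) and Cauchy--Schwarz, $\sum_a\theta_a'(q_a-\Tr[\rho Q_a])\le B\sqrt m\,\nu=\eta$. Summing over $a$, we obtain
\[
\overline{P(\theta)}-\Tr[\rho P(\theta)]\,I\le K/N+2\eta I .
\]
The left side does not change if $P(\theta)$ is replaced by $-\log\gamma$, whose mean in $\rho$ is at most $S(\rho)+\eta$. Therefore
\[
-\log\gamma^{\otimes N}\le K+N(S(\rho)+3\eta)I .
\]
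It follows that $D(\tau\|\gamma^{\otimes N})\le F_K(\tau)+N(S(\rho)+3\eta)\le N(c+3)\eta$. Fact~\ref{fact:entropy} now gives $\norm{\overline\tau-\gamma}_{\tr}\le\sqrt{(2c+6)\eta}$ and $\norm{\gamma-\rho}_{\tr}\le\sqrt{2\eta}$.
\end{proof}

\begin{theorem}\label{thm:learn}
Let $\rho$ be nearly thermal. From $O(N_*)$ single copies, in time $\poly(N_*)$, one can find a $2k$-local Hamiltonian $K$ on $O(N_*)$ blocks of $n$ qubits, with coefficients bounded by $\poly(N_*)$, that has the following property with probability at least $1-\delta$. The marginal of $\Gamma=e^{-K}/\Tr[e^{-K}]$ on the first block is within $\eps$ of $\rho$ in trace norm.
\end{theorem}

\begin{proof}
Compute a frame by Lemma~\ref{lem:frame} and output \eqref{eq:K} with $N=\lceil1/\nu^2\rceil$. The complexity bounds follow from that lemma. By (F2) and (F3),
\[
\Tr[K\rho^{\otimes N}]\le\frac{NB^2}\eta\,m\Big(\nu^2+\frac2N\Big)\le3N\eta .
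\]
Thus $F_K(\Gamma)\le F_K(\rho^{\otimes N})\le N(3\eta-S(\rho))$, and Lemma~\ref{lem:free} gives $\|\overline\Gamma-\rho\|_{\tr}\le5\sqrt\eta\le\eps$. Since $K$ is invariant under permutations of the blocks, $\overline\Gamma$ is the marginal on the first block.
\end{proof}

\section{Predicting measurements on Gibbs states}

\subsection{Predicting a stream of measurements}

We first show that fresh copies of $\rho$ can stand in for the Gibbs state of $K$.

\begin{lemma}\label{lem:warm}
Fix a frame, an integer $r\ge1$ and $N\ge6r/\nu^2$. There is an operator $\sigma\ge0$ with $\Tr\sigma\le1$ such that
\[
\|\sigma-\rho^{\otimes N}\|_{\tr}\le3e^{-r/2}\qquad\text{and}\qquad\sigma\le\Omega:=e^{N(150\eta-S(\rho))}e^{-K}.
\]
\end{lemma}

\begin{proof}
We remove the high energies of $K$ and the large eigenvalues of $\rho^{\otimes N}$.

\textbf{High energies.} Let $Z_a=Q_a-q_aI$. Then $|\Tr[\rho Z_a]|\le\nu$, $\Tr[\rho Z_a^2]\le3$ and $\norm{Z_a}_{\op}\le3B$. By Cauchy--Schwarz, a product of $b\ge2$ such operators has expectation at most $3(3B)^{b-2}$ in absolute value.

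Put $s=2r$. Expand $X_{a_1}\cdots X_{a_s}$, and group the terms according to which factors act on the same block. This gives
\[
\big|\Tr[\rho^{\otimes N}X_{a_1}\cdots X_{a_s}]\big|\le\sum_{\pi}\prod_{J\in\pi}\kappa_{|J|},\qquad \kappa_1=\nu,\quad\kappa_b=\frac{3(3B)^{b-2}}{N^{b-1}}\quad(b\ge2),
\]
where $\pi$ ranges over the partitions of $\{1,\dots,s\}$. The sum over $\pi$ is the coefficient of $z^s/s!$ in $\exp(\sum_b\kappa_bz^b/b!)$, a series with non-negative coefficients.

Take $z=s/\nu$. Since $B\nu\le1$ and $N\ge3s/\nu^2$, we have $3Bz\le N$. Hence $\sum_b\kappa_bz^b/b!\le\nu z+3z^2/N\le2s$. The sum over $\pi$ is therefore at most $s!\,z^{-s}e^{2s}\le(e^2\nu)^s$, and
\[
\Tr[\rho^{\otimes N}K^r]\le\Big(\frac{NB^2}{\eta}\,m\,e^4\nu^2\Big)^r=(e^4N\eta)^r .
\]
Let $\Pi$ project onto the eigenvalues of $K$ that are at most $149N\eta$. Since $e^5<149$, Markov's inequality gives $\Tr[\rho^{\otimes N}(I-\Pi)]\le e^{-r}$.

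\textbf{Large eigenvalues.} Let $\lambda_i$ be the eigenvalues of $\rho$, and let $Y$ equal $-\log\lambda_i$ with probability $\lambda_i$. Then $Y\ge0$, $\E Y=S(\rho)$ and $\Pr[Y>n+t]\le e^{-t}$. So $\E Y^2\le(n+\sqrt2)^2\le m^2$.

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in a Chernoff bound, a sum of $N$ independent copies of $Y$ falls below $N(S(\rho)-\eta)$ with probability at most $e^{-N\eta^2/(2m^2)}$. This is at most $e^{-r}$, because $B^2\ge m$. Let $\omega$ be obtained from $\rho^{\otimes N}$ by setting to zero its eigenvalues above $e^{N(\eta-S(\rho))}$. Then $\|\omega-\rho^{\otimes N}\|_{\tr}\le e^{-r}$.

Now put $\sigma=\Pi\omega\Pi$. The gentle measurement lemma gives $\|\sigma-\rho^{\otimes N}\|_{\tr}\le e^{-r}+2e^{-r/2}$. Moreover, $\sigma\le e^{N(\eta-S(\rho))}\Pi$ and $\Pi\le e^{149N\eta}e^{-K}$.
\end{proof}

\begin{algorithm}[H]
\caption{Streaming prediction}\label{alg:predict}
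\begin{algorithmic}[1]
\Require Parameters $\eps,\delta,M$ and copies of $\rho$.
\State Compute a frame by Lemma~\ref{lem:frame}, with failure probability $\delta/8$.
\State Set $r=\lceil2\log(12/\delta)\rceil$ and $N=\lceil\max\{6r/\nu^2,\ \eta^{-1}\log(240M/(\eps\delta))\}\rceil$.
\State Store $N$ fresh copies, and define $K$ by \eqref{eq:K}.
\State Set $L=\lceil20\log(8M/\delta)/(w\eps^2)\rceil$, where $w$ is given by Theorem~\ref{thm:CG} for $G=K$.
\For{$j=1,2,\dots$}
\State Apply $\mathcal M(K,\overline{A_j})$ to the stored register $L$ times, obtaining $y_1,\dots,y_L$.
\State Output $(y_1+\dots+y_L)/(wL)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:predict}
Let $\rho$ be nearly thermal, let $A_1,A_2,\dots$ be a fixed sequence of observables of norm at most $1$, and fix a set of at most $M$ rounds. With probability at least $1-\delta$, Algorithm~\ref{alg:predict} answers within $\eps$ of $\Tr[\rho A_j]$ in every round $j$ of that set. The algorithm is a streaming predictor that uses
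\[
O\Big(N_*+\frac{\log(M/\delta)}{\eps^2}\Big)
\]
copies. Its setup and its $j$-th round each take time $\poly(n,\beta,1/\eps,\log(M/\delta),\log j)$.
\end{theorem}

\begin{proof}
\textbf{Correctness analysis.} Fix a valid frame. Suppose first that the measurements are exact and that the register starts in the operator $\sigma$ of Lemma~\ref{lem:warm}. This defines a measure of total mass at most $1$ on sequences of outcomes.

Consider one application of $\mathcal M(K,\overline{A_j})$, and put $\mu=\Tr[\rho A_j]$. Let $h$ range over the histories of all earlier outcomes, including those of earlier rounds. Let $\sigma_h$ be the unnormalized state after $h$. The earlier measurements were chosen independently of their outcomes, and each fixes $e^{-K}$ on average. Hence
\begin{equation}\label{eq:dom}
\sum_h\sigma_h\le\Omega .
\end{equation}
By Theorem~\ref{thm:CG}(c), the conditional mean of $y/w$ given $h$ is
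\[
b(h)=\int u(t)\,\frac{\Tr[\overline{A_j}\,e^{-itK}\sigma_he^{itK}]}{\Tr\sigma_h}\,dt .
\]

We claim that the histories with $b(h)>\mu+0.4\eps$ have mass $p<e^{-N\eta}$. Suppose not. Let $\tau$ be the sum of their $\sigma_h$ divided by $p$, and let $\tau_t=e^{-itK}\tau e^{itK}$. Since $\Omega$ commutes with $K$, \eqref{eq:dom} gives $\tau_t\le e^{N\eta}\Omega$ for every $t$. By Fact~\ref{fact:entropy}(c), $F_K(\tau_t)\le N(151\eta-S(\rho))$. Lemma~\ref{lem:free} then gives $\norm{\overline{\tau_t}-\rho}_{\tr}\le19\sqrt\eta$. So the average of $b(h)-\mu$ over these histories is
\[
\int u(t)\Tr[A_j(\overline{\tau_t}-\rho)]\,dt\le38\sqrt\eta=0.38\eps,
\]
a contradiction. The same argument bounds the mass of the histories with $b(h)<\mu-0.4\eps$.

Let $b_1,\dots,b_L$ be the conditional means in round $j$, and call step $s$ \emph{bad} if $|b_s-\mu|>0.4\eps$. By Markov's inequality, the event that more than $\eps L/30$ steps are bad has mass at most $60e^{-N\eta}/\eps\le\delta/(4M)$. We always have $|b_s-\mu|\le3$. So outside this event, the average of the $b_s$ is within $\eps/2$ of $\mu$.

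The variables $y_s-wb_s$ are martingale differences bounded by $2$. Their conditional variances are at most $2w$, by Theorem~\ref{thm:CG}(b). By Freedman's inequality \cite{Fre75}, their sum exceeds $x=\eps wL/2$ in absolute value with mass at most
\[
2\exp\Big(-\frac{x^2}{2(2wL+2x/3)}\Big)\le2e^{-\eps^2wL/20}\le\frac\delta{4M}.
\]
Thus the event that some prescribed answer is wrong has mass at most $\delta/2$.

Replacing $\sigma$ by $\rho^{\otimes N}$ adds at most $3e^{-r/2}\le\delta/4$. Implementing each measurement of round $j$ to error $\delta/(16Lj^2)$ adds at most $\delta/8$ in total. The frame fails with probability at most $\delta/8$.

\textbf{Complexity analysis.} The number of copies follows from Lemma~\ref{lem:frame} and the choice of $N$. To block-encode $\overline{A_j}$, we select a block in uniform superposition, using controlled swaps, and make one call to $A_j$. The size and the coefficients of $K$ are polynomial, and so is $L$. Theorem~\ref{thm:CG} and Hamiltonian simulation now give the stated time.
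\end{proof}

\subsection{Predicting without quantum memory}

The following inequality plays the role that \cite[Lemma 4]{BCE25} plays for pairs of Gibbs states.

\begin{lemma}\label{lem:drift}
If a channel $\Lambda$ fixes $\gamma_g$, then
\[
D(\Lambda(\rho)\|\gamma_\theta)\le D(\rho\|\gamma_\theta)+\Tr[(\Lambda(\rho)-\rho)P(\theta-g)].
\]
\end{lemma}

\begin{proof}
For every state $\sigma$, the difference $D(\sigma\|\gamma_\theta)-D(\sigma\|\gamma_g)$ equals $\Tr[\sigma P(\theta-g)]$ plus a constant independent of $\sigma$. Subtract this identity for $\sigma=\rho$ from the one for $\sigma=\Lambda(\rho)$, and use $D(\Lambda(\rho)\|\gamma_g)\le D(\rho\|\gamma_g)$.
\end{proof}

Let $A_1,\dots,A_M$ be given. Use Theorem~\ref{thm:CG} with $C_{\op}=\beta m$, and now put $L=\lceil M/w\rceil$. For $g\in[-\beta,\beta]^m$, a \emph{$g$-step} chooses $j$ uniformly at random and applies $\mathcal M(P(g),A_j)$. Let $\Phi_g$ be the resulting channel, and define
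\[
\Lambda_{g,t}(\sigma)=e^{-itP(g)}\Big(\frac1L\sum_{s=0}^{L-1}\Phi_g^s(\sigma)\Big)e^{itP(g)} .
\]
Each $\Lambda_{g,t}$ fixes $\gamma_g$.

\begin{algorithm}[H]
\caption{Prediction from single copies}\label{alg:single}
\begin{algorithmic}[1]
\State Set $R=\Theta(m^2\beta^2\log(1/\delta)/\eta^2)$ with a large constant, $\alpha=\beta/(2\cdot3^k\sqrt R)$ and $g_1=0$.
\For{$i=1,\dots,R$}
\State Draw $t$ from $\varphi$. Let $v_i$ be a snapshot of $\Lambda_{g_i,t}(\rho)$ minus a snapshot of $\rho$.
\State Let $g_{i+1}$ be the point of $[-\beta,\beta]^m$ closest to $g_i+\alpha v_i$.
\EndFor
\For{each of $\Theta(\log(M/\delta)/\eps^2)$ fresh copies}
\State Draw $i\le R$ uniformly. Apply $L$ successive $g_i$-steps, with indices $j_s$ and outcomes $y_s$.
\State Record $Z_j=\frac M{wL}\sum_{s:\,j_s=j}y_s$ for every $j$.
\EndFor
\State For every $j$, output the median of means of the recorded values of $Z_j$.
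\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
Let $\rho$ be nearly thermal and let $A_1,\dots,A_M$ be given observables of norm at most $1$. With probability at least $1-\delta$, Algorithm~\ref{alg:single} estimates every $\Tr[\rho A_j]$ within $\eps$. It uses $O(m^2\beta^2\log(1/\delta)/\eps^4+\log(M/\delta)/\eps^2)$ single copies and time $M\cdot\poly(n,\beta,1/\eps,\log(M/\delta))$.
\end{theorem}

\begin{proof}
\textbf{Correctness analysis.} Projection onto the cube does not increase the distance to $\theta$, so
\[
\norm{g_{i+1}-\theta}^2\le\norm{g_i-\theta}^2-2\alpha\langle\theta-g_i,v_i\rangle+\alpha^2\norm{v_i}^2.
\]
Summing over $i$, with $\norm\theta^2\le\beta^2m$ and $\norm{v_i}^2\le4\cdot9^km$, gives
\[
\sum_{i\le R}\langle\theta-g_i,v_i\rangle\le2\cdot3^k\beta m\sqrt R.
\]
Each term is $O(\beta m)$ in absolute value. By Lemma~\ref{lem:drift}, its conditional mean given the past is at least $\E_tD(\Lambda_{g_i,t}(\rho)\|\gamma)-\eta$. Azuma's inequality and the choice of $R$ show that, except with probability $\delta/3$,
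\[
\E_{i,t}\,D(\Lambda_{g_i,t}(\rho)\|\gamma)\le2\eta ,
\]
where $i$ is uniform and $t$ has density $\varphi$. Fix $g_1,\dots,g_R$ with this property.

By Theorem~\ref{thm:CG}(c), $\E Z_j=\E_i\int u(t)\Tr[A_j\Lambda_{g_i,t}(\rho)]\,dt$. Since $|u|\le2\varphi$, Pinsker's and Jensen's inequalities give
\[
|\E Z_j-\Tr[\rho A_j]|\le2\,\E_{i,t}\norm{\Lambda_{g_i,t}(\rho)-\rho}_{\tr}\le2\big(\sqrt{4\eta}+\sqrt{2\eta}\big)\le\eps/2 .
\]
Given the past, a step contributes a nonzero term to $Z_j$ with probability at most $2w/M$. Put $c=2wL/M\ge2$. The number of nonzero terms has second moment at most $c+c^2$, so $\E Z_j^2\le(2/c)^2(c+c^2)\le6$. Different copies give independent values. Median of means and a union bound therefore estimate every $\E Z_j$ within $\eps/2$, except with probability $\delta/3$.

\textbf{Complexity analysis.} Each copy undergoes at most $L$ steps and one evolution. Truncating the Gaussian and implementing all operations to total error $\delta/3$ costs only polylogarithmic factors.
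\end{proof}

\section{Lower bounds for streaming predictors}

\subsection{General states}

Let $d=2^\ell>M$. For $x\in\{0,1\}^\ell$, let $W_x$ be independent uniformly random $\ell$-qubit Clifford unitaries. Let $p_1,\dots,p_M$ be independent and uniform in $[1/4,3/4]$. Put $\ket{v_j}=\sqrt{p_j}\ket0+\sqrt{1-p_j}\ket j\in\mathbb C^d$, and
\begin{equation}\label{eq:hard}
\rho=\frac1d\sum_x\proj x\otimes W_x\proj0W_x^\dagger,\qquad A_j=I-2\sum_x\proj x\otimes W_x\proj{v_j}W_x^\dagger .
\end{equation}
Each $A_j$ is a reflection and serves as its own block encoding. We have $\Tr[\rho A_j]=1-2p_j$.

\begin{lemma}\label{lem:hard}
Run a streaming predictor on the random instance \eqref{eq:hard}, with $N\le\sqrt M/2$ copies and at most $q$ calls per round. In a uniformly random round, its error is at least $1/4$ with probability at least
\[
\frac1{10}-\frac{N^2}d-\frac{4qM}{\sqrt{d-1}} .
\]
\end{lemma}

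\begin{proof}
We may regard the copies as pure states $\ket{x_i}\otimes W_{x_i}\ket0$ with random labels $x_i$. Fix distinct labels, at a cost of $N^2/d$ in probability. Purify the predictor, so that it is unitary and writes each answer to a register that it never touches again.

\textbf{An ideal experiment.} We first remove the unitaries $W_x$ by a purification argument in the spirit of \cite{MH25}. Let $\ket\Phi=d^{-1/2}\sum_e\ket e\ket e$. For each $i\le N$, introduce $d$-dimensional registers $\mathsf F_i$ and $\mathsf R_i$. The register $\mathsf F_i$ starts in $\ket0$. In place of $W_{x_i}\ket0$, the predictor receives one half of $\ket\Phi$, whose other half is $\mathsf R_i$. A call to $A_j$, acting on a label register and a register $\mathsf C$, is replaced by
\[
\widetilde A_j=I-2\sum_{i\le N}\proj{x_i}\otimes\proj\Phi_{\mathsf C\mathsf R_i}\otimes\proj{v_j}_{\mathsf F_i}.
\]

Let $J_W$ be the linear map that removes each pair $\mathsf F_i\mathsf R_i$ by $\ket f\ket e\mapsto\sqrt d\,\bra eW_{x_i}\ket f$. It sends the ideal initial state to the real one, and it commutes with operators on the predictor's registers. It also satisfies $\E_W\norm{J_W\Xi}^2=\norm\Xi^2$ for every vector $\Xi$ independent of $W$. We claim that, for such $\Xi$ and for controlled calls as well,
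\begin{equation}\label{eq:ideal}
\E_W\|A_jJ_W\Xi-J_W\widetilde A_j\Xi\|^2\le\frac{4\norm\Xi^2}{d-1}.
\end{equation}

The errors for different values of the control and the label are orthogonal, so we may fix both. There is no error if the control is off. If the label $x$ is none of the $x_i$, then $W_x$ is independent of $J_W$, and the left side equals $4\norm\Xi^2/d$.

Let the label be $x_i$. Averaging over the other unitaries preserves norms, so we only need to contract $\mathsf F_i\mathsf R_i$. Take an orthonormal basis $f_1=v_j,f_2,\dots,f_d$ and put $w_b=W_{x_i}f_b$. Write
\[
\Xi=\sum_{a,b}\ket a\otimes\ket{f_b}_{\mathsf F_i}\otimes(Z_{ab}\otimes I)\ket\Phi_{\mathsf C\mathsf R_i},\qquad\norm\Xi^2=\frac1d\sum_{a,b}\norm{Z_{ab}}_2^2,
\]
where $a$ indexes a basis of the remaining registers. The contraction of $\Xi$ is $\sum_{a,b}\ket a\otimes Z_{ab}\ket{w_b}$. Hence the left side of \eqref{eq:ideal} equals
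\[
4\sum_a\E\,\Big|\sum_b\bra{w_1}Z_{ab}\ket{w_b}-\frac{\Tr Z_{a1}}d\Big|^2 .
\]
The Clifford group is a $2$-design, so we may evaluate this for a Haar-random unitary. Terms with different $b$ are then uncorrelated, because the distribution is invariant under changing the phase of any one $w_b$. The term $b=1$ has mean $\Tr Z_{a1}/d$ and variance at most $\norm{Z_{a1}}_2^2/(d(d+1))$. For $b\ge2$, the conditional mean of $\proj{w_b}$ given $w_1$ is at most $I/(d-1)$. So that term has second moment at most $\norm{Z_{ab}}_2^2/(d(d-1))$. This proves \eqref{eq:ideal}.

Let $\Xi$ now be the ideal final state. By the triangle inequality over the calls, the real final state is within root-mean-square distance $2qM/\sqrt{d-1}$ of $J_W\Xi$. So the probability of any event concerning the answers and the $p_j$ differs by at most $4qM/\sqrt{d-1}$ between the experiments. It remains to prove the bound $1/10$ in the ideal experiment.

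\textbf{Informative answers use up copies.} Count the registers $\mathsf R_i$ as part of the workspace. After round $j$, measure whether each $\mathsf F_i$ is in the state $\ket j$, and call it \emph{spent} if so. This commutes with all later operations, so it does not affect the answers. At the start of round $j$, each $\mathsf F_i$ is therefore either in $\ket0$, or spent and orthogonal to $v_j,v_{j+1},\dots$ for the rest of the experiment.

Condition on $p_1,\dots,p_{j-1}$ and on the earlier results of these measurements. Let $s\le N$ registers be unspent, and write $p=p_j$. Put $\ket{v^1}=\ket{v_j}$ and $\ket{v^0}=\sqrt{1-p}\ket0-\sqrt p\ket j$. The round uses the unspent registers only as controls in this basis. So it produces a state
\[
\sum_{z\in\{0,1\}^s}\sqrt{\pi_p(z)}\,\ket{\omega_z}\otimes\ket{v^{z_1}}\cdots\ket{v^{z_s}},\qquad\pi_p(z)=p^{|z|}(1-p)^{s-|z|},
\]
where the unit vectors $\omega_z$ do not depend on $p$. The probability that some register is spent in this round is
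\[
\lambda(p)=1-\Big\|\sum_z\pi_p(z)\omega_z\Big\|^2=\tfrac12\,\E_{z,z'\sim\pi_p}\norm{\omega_z-\omega_{z'}}^2 .
\]

Let $a(z)$ be the probability that the answer stored in $\omega_z$ is negative. The probability of a negative answer is then $g(p)=\E_{\pi_p}a(z)$. Since $|a(z)-a(z')|\le\norm{\omega_z-\omega_{z'}}$, we have $\Var_{\pi_p}(a)\le\lambda(p)$. Also, $g'(p)$ is the covariance of $a(z)$ and $|z|$ divided by $p(1-p)$. By Cauchy--Schwarz,
\[
g'(p)^2\le\frac{s\,\lambda(p)}{p(1-p)}\le\frac{16}3N\lambda(p).
\]
Let $\Delta$ be the maximum of $g$ minus its minimum on $[1/4,3/4]$. Then
\[
\Delta^2\le\tfrac14\E_p\,g'(p)^2\le\tfrac43N\,\E_p\lambda(p).
\]
On the other hand, a negative answer has error at least $1/4$ when $p\le3/8$, and so does a non-negative answer when $p\ge5/8$. The conditional probability of such an error is thus at least $(1-\Delta)/4$.

Now average over the conditioning and over $j$. At most $N$ registers are ever spent, so the average of $\lambda$ is at most $N/M$. Therefore $(\E\Delta)^2\le4N^2/(3M)\le1/3$. The error probability is at least $(1-1/\sqrt3)/4>1/10$.
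\end{proof}

\begin{theorem}\label{thm:general}
Let $n$ be sufficiently large and $M,q\le2^{n/10}$. Suppose that a streaming predictor makes at most $q$ calls per round. Suppose also that, for every $n$-qubit state and every sequence of $M$ observables of norm at most $1$, each of its answers is $1/5$-accurate with probability at least $0.95$. Then it uses more than $\sqrt M/2$ copies.
\end{theorem}

\begin{proof}
Otherwise, apply Lemma~\ref{lem:hard} with $\ell=\lfloor n/2\rfloor$, adding an idle qubit if $n$ is odd. The error probability is at least $1/10-o(1)>0.05$.
\end{proof}

\subsection{Dependence on the temperature}

With $M=1$ and constant $\eps,\delta$, Theorem~\ref{thm:predict} gives the guarantee of Theorem~\ref{thm:general} for Gibbs states from $\widetilde O(n^{4k}\beta)$ copies, for streams of any length. We now show that the exponent of $\beta$ cannot be lowered. A pseudorandom function is \emph{quantum-secure} if no polynomial-time quantum algorithm making superposition queries distinguishes it from a random function \cite{Zha12}.

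\begin{theorem}\label{thm:beta}
Assume that quantum-secure pseudorandom functions exist, and let $k\ge5$ and $a<1$. No streaming predictor for $M$ rounds, with total time $\poly(n,\beta,M)$ and $\poly(n,\log M)\,\beta^a$ copies, makes each answer $1/5$-accurate with probability at least $0.95$ for all $\gamma_\theta$ with $\theta\in[-\beta,\beta]^m$ and all sequences of observables of norm at most $1$.
\end{theorem}

\begin{proof}
In \eqref{eq:hard}, generate $W_x$ by running an efficient Clifford sampler on the value at $x$ of a pseudorandom function. For each key, a circuit of $T=\poly(\ell)$ two-qubit gates maps $\ket x\ket0\ket{0\cdots0}$ to $\ket x\,W_x\ket0\,\ket{0\cdots0}$. Pad it so that $T$ is independent of the key, $T$ is at least the number of qubits, and the last gate is the identity. Let $\psi_{x,t}$ be the state after $t$ gates.

\textbf{A nearby Gibbs state.} Let $H_0\ge0$ be Kitaev's $5$-local Hamiltonian for this circuit. We use a unary clock, input checks on all qubits except those of $x$, and no output check. It acts on $n=\poly(\ell)$ qubits. Its kernel is spanned by the vectors $\sum_{t=0}^T\ket{\psi_{x,t}}\ket t$, and its nonzero eigenvalues are $\Omega(T^{-3})$ \cite{KSV02,GK12}.

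We bias the clock towards its final value, an idea that appears for instance in \cite{BC18}. For $\xi\in(0,1)$, replace the last propagation term by
\[
\tfrac12\big(\ket{10}-\sqrt\xi\ket{11}\big)\big(\bra{10}-\sqrt\xi\bra{11}\big)
\]
on the last two clock qubits, and call the result $H_\xi$. The illegal clock states still span an invariant subspace with energy at least $1$. On the legal ones $H_\xi=YH_0Y$, where $Y$ multiplies the clock value $T$ by $\sqrt\xi$ and fixes the other values. By the min-max principle, the nonzero eigenvalues of $H_\xi$ are $\Omega(\xi T^{-3})$. Its kernel has the orthogonal basis
\[
\sum_{t<T}\ket{\psi_{x,t}}\ket t+\xi^{-1/2}\ket{\psi_{x,T}}\ket T .
\]
After normalization, each of these vectors has squared overlap at least $1-\xi T$ with $\ket{\psi_{x,T}}\ket T$.

Fix a positive integer $b$, and take $M=n^{2b}$ and $\xi=1/(Tn^{b+1})$. Rescale $H_\xi$ so that its gap is at least $2n$. This can be done with Pauli coefficients at most $\beta=n^{b+c}$, where the constant $c$ does not depend on $b$. The resulting Gibbs state $\gamma$ is within $O(2^{-n})$ of the maximally mixed state on the kernel. Let $\rho'=\rho\otimes\proj{0\cdots0}\otimes\proj T$. For every $N\le\sqrt M/2$, convexity of the trace norm gives
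\begin{equation}\label{eq:close}
\|\gamma^{\otimes N}-\rho'^{\otimes N}\|_{\tr}\le O(N2^{-n})+2\sqrt{N\xi T}=o(1).
\end{equation}

\textbf{The reduction.} Suppose that a predictor as in the statement exists. Since $a<1$, we can choose $b$ so that it uses at most $n^b/2=\sqrt M/2$ copies for all large $\ell$. Run it on copies of $\rho'$, with the observables $A_j\otimes I$. By \eqref{eq:close}, applied both to all copies and to a single one, its answer in a random round differs from $1-2p_j$ by at least $1/4$ with probability at most $0.05+o(1)$.

This experiment, including the comparison with $1-2p_j$, can be simulated to negligible error in time $\poly(\ell)$ with only oracle access to the pseudorandom function. For a truly random function, Lemma~\ref{lem:hard} shows that the same probability is at least $1/10-o(1)$. This contradicts security.
\end{proof}

\end{document}
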